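# Differential approximation of equal size problems with solutions of bounded pathwidth or treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider graph problems whose feasible solutions are the copies, in an edge-weighted complete graph, of explicitly given patterns with the same number of edges. We ask how the best polynomial-time approximation ratio depends on the width k of the patterns, for fixed k. For pathwidth k, we give a randomized algorithm with expected differential ratio Ω(1/√k). For every k > 64, we exhibit such a problem for which the ratio 8/√k is NP-hard, even as a standard ratio for maximization. For treewidth k, our algorithm has expected ratio Ω(1/k), and for all large k we exhibit a problem for which a ratio O(log⁴k/k) is NP-hard. Pathwidth thus allows a quadratic gain that treewidth does not. The algorithms apply to the quadratic assignment problem with arbitrary costs on such patterns.

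**Keywords.** Approximation algorithms, differential ratio, quadratic assignment, pathwidth, treewidth, hardness of approximation.

## 1. Introduction

Many network design problems ask for a subgraph of prescribed shape in an edge-weighted complete graph. Examples are the traveling salesman problem, partition into copies of a given graph (Kirkpatrick and Hell [13]) and spanning trees of a given isomorphism type (Papadimitriou and Yannakakis [20]). They belong to the class FGNPO of Monnot [17], in which all feasible solutions on n vertices have the same number g(n) of edges.

Monnot proved that maximization, minimization and metric minimization are equivalent on this class for the differential ratio. He obtained constant ratios for some routing and spanning tree problems, and observed that every maximization problem he knew in the class had a constant standard ratio. It is natural to ask which property of the solutions determines the best ratio.

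We study this question for the two usual measures of width. A graph of pathwidth or treewidth k is a union of 2k star forests, so star packing (see Arkin et al. [3]) leads to a standard ratio of order 1/k. We show that this is optimal for treewidth, up to a polylogarithmic factor. For pathwidth, the right order is 1/√k. In both cases the bounds are the same for the differential and the standard ratio.

These problems are special cases of the quadratic assignment problem. For its maximization version with nonnegative matrices, Nagarajan and Sviridenko [19] and Makarychev et al. [15] gave standard ratios depending on n, the better one being Ω(1/√n). The second paper also gives strong hardness results for unrestricted patterns. To our knowledge, neither a ratio of larger order than 1/k for pathwidth k nor the hardness bounds below were known.

The exponent of our running time depends on k, and this seems unavoidable. Under the Strongish Planted Clique Hypothesis, no algorithm with running time F(k)n^{O(1)} achieves a ratio ω(1/k) when the pattern is a k-clique (Manurangsi et al. [16]).

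We use several known ideas.

- Our linear program is of Sherali–Adams type [21]. It is rounded from the top of a tree downwards, as in Garg et al. [10].
- Costs of both signs are handled through the cut norm (Alon and Naor [2]).
- The reduction composes the covering instances of Feige [8] recursively, in the spirit of Halperin and Krauthgamer [11]. Its analysis is a version of the bound of Lyons [14] on percolation by electrical resistance.
- For treewidth, we use merge-and-halve sampling from streaming (Munro and Paterson [18], Agarwal et al. [1]). Braverman et al. [6] observed that merge-and-reduce schemes withstand adaptive inputs.

### 1.1. Approximation ratios and main results

Let OPT(I) and WOR(I) be the best and the worst value of an instance I. The *differential ratio* of a solution of value v is (v − WOR(I))/(OPT(I) − WOR(I)), or 1 if the denominator vanishes; see Zemel [22], Demange and Paschos [7], Hassin and Khuller [12]. For maximization with nonnegative weights, the *standard ratio* is v/OPT(I). It is at least the differential ratio. For a randomized algorithm, both ratios are taken in expectation.

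**Definition 1.1.** An FGNPO problem π is a *pattern problem* if one can compute, in time polynomial in n, a list of graphs with n vertices and g(n) edges whose copies in K_n are exactly the feasible solutions. These graphs are the *patterns*, and they may have isolated vertices. The value of a solution is the sum of its edge weights.

**Theorem 1.2.** *There is an absolute constant c > 0 with the following property. Let k ≥ 1 be fixed and let π be a pattern problem. Then Max π and Min π have randomized polynomial algorithms with differential ratio at least*

*(i) c/√k, if the patterns have pathwidth at most k;*

*(ii) c/k, if the patterns have treewidth at most k.*

**Theorem 1.3.** *Let k ≥ 4, and consider either*

*(i) pathwidth and ρ = 8/√k, or*

*(ii) treewidth and ρ = 150(log₂k)⁴/k.*

*If ρ < 1, there is a pattern problem with patterns of width at most k for which it is NP-hard, with weights 0 and 1, to distinguish a maximum equal to g(n) from a maximum less than ρg(n).*

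Section 2 reduces differential approximation to the maximization of a matrix norm. Section 3 gives the rounding algorithm and proves Theorem 1.2. Section 4 proves Theorem 1.3, and Section 5 lists some open questions.

## 2. The pattern problems

Our algorithms solve a more general problem.

**Definition 2.1.** A *quadratic assignment instance with pattern* H = (U, E) consists of a set V with |V| = |U| = n and of rational costs b_u(x) and c_{uv}(x,y) = c_{vu}(y,x), for u ∈ U, uv ∈ E and distinct x, y ∈ V. The value of a bijection φ: U → V is

$$f(\varphi)=\sum_{u\in U} b_u(\varphi u)+\sum_{uv\in E}c_{uv}(\varphi u,\varphi v).$$

Costs may have either sign, so we only discuss maximization. We put c_{uv}(x,x) = 0.

Subtract from each c_{uv} its orthogonal projection on the functions α(x) + α′(y) of the pairs x ≠ y, and move this projection into the linear costs. Then remove the row and column means of the matrix (b_u(x)). We obtain

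$$f=\bar f+L+Q,$$

where f̄ is a constant, L is the linear part, Q is the quadratic part, and b and all the c_{uv} have zero row and column sums. We call such an instance *centered*.

For a real square matrix M, put

$$\|M\|=\max\Big\{\sum_{i,j}M_{ij}s_it_j:\ s_i,t_j\in[-1,1]\Big\}.$$

If M is symmetric with zero diagonal, M(T) denotes the sum of M_{ij} over the unordered pairs in T.

**Lemma 2.2.** *The following assertions hold.*

*(i) Given a partition of the indices, replacing by zero all entries between different parts does not increase ‖M‖.*

*(ii) Σ_j max_i |M_{ij}| ≤ ‖M‖.*

*(iii) Let X be a random set containing each index with probability at most 1/8. The matrix with entries M_{ij} Pr[i, j ∉ X] has norm at least ‖M‖/2.*

*(iv) If M is symmetric with zero diagonal, one can find in polynomial time a set T with |M(T)| ≥ c₀‖M‖, where c₀ > 0 is absolute.*

*Proof.* For (i), multiply s and t by a common random sign on each part, independently for different parts.

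For (ii), take independent random signs s_i and choose each t_j optimally. Then use 𝔼|Σ_i M_{ij}s_i| ≥ max_i |M_{ij}|.

For (iii), write

Pr[i, j ∉ X] = 1 − Pr[i ∈ X] − Pr[j ∈ X] + Pr[i, j ∈ X].

The second and third terms each give a matrix of norm at most ‖M‖/8. The fourth is an inner product of two vectors of squared length at most 1/8. Grothendieck's inequality states that Σ M_{ij}⟨y_i, z_j⟩ ≤ 2‖M‖ for vectors of length at most 1 (see [2]). So the fourth term gives a matrix of norm at most ‖M‖/4.

For (iv), the deterministic algorithm of [2] finds sets I and J such that |Σ_{I×J} M_{ij}| is at least an absolute constant times ‖M‖. This sum equals M(I∪J) + M(I∩J) − M(I∖J) − M(J∖I). □

Now fix a centered instance. Let A^φ be the symmetric U × U matrix with entries c_{uv}(φu, φv) on the edges of H and zero elsewhere, and put

$$N=\max_\varphi\|A^\varphi\|.$$

Then |Q| ≤ N/2. If H has treewidth at most D, each edge can be assigned to one of its ends so that no vertex receives more than D edges. Lemma 2.2(ii) then gives

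$$\sum_{u,v}|A^\varphi_{uv}|\le 2DN\quad\text{for every }\varphi. \tag{2.1}$$

For T ⊆ U, let φ_T be a uniformly random bijection that agrees with φ on T, and let r = n − |T|. The zero row and column sums give

$$\mathbb E\,c_{uv}(\varphi_Tu,\varphi_Tv)=\begin{cases}c_{uv}(\varphi u,\varphi v)&u,v\in T,\\[2pt] -\frac1r\sum_{z\in T}c_{uv}(\varphi u,\varphi z)&u\in T,\ v\notin T,\\[2pt] \frac1{r(r-1)}\sum_{z,z'\in T}c_{uv}(\varphi z,\varphi z')&u,v\notin T,\end{cases} \tag{2.2}$$

and, for r > 0,

$$\mathbb E\,L(\varphi_T)=\sum_{u\in T}b_u(\varphi u)+\frac1r\sum_{u,z\in T}b_u(\varphi z). \tag{2.3}$$

Let B^φ be the symmetric matrix with entries 𝔼Q(φ_{{u,z}}). By (2.2), it is computable and has zero diagonal.

**Lemma 2.3.** *Suppose that n ≥ 12, that H has treewidth at most D, and that each component of H has at most ηn vertices, where η ≤ 1. Then ‖B^φ‖ ≥ ‖A^φ‖ − 150ηDN.*

*Proof.* Group the components greedily into blocks of between ηn and 3ηn vertices. Write u ≡ z when u and z are distinct and in the same block, and u ∼ v when they are adjacent. All sums below are over ordered tuples. By (2.2),

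$$\sum_{u\equiv z}|B^\varphi_{uz}-A^\varphi_{uz}|\le\frac{2\Sigma_1}{n-2}+\frac{\Sigma_2}{(n-2)(n-3)}, \tag{2.4}$$

where

$$\Sigma_1=\sum_{u\equiv z}\ \sum_{v\sim u}|c_{uv}(\varphi u,\varphi z)|,\qquad \Sigma_2=\sum_{u\equiv z}\ \sum_{v\sim v'}|c_{vv'}(\varphi u,\varphi z)|.$$

To bound Σ₁, freeze each vertex independently with probability 1/2, and let τ permute the other vertices of each block uniformly. If v ∼ u and u ≡ z, then τu = u and τv = z with probability at least 1/(24ηn). Averaging (2.1) over the bijections φ∘τ gives Σ₁ ≤ 48ηnDN.

To bound Σ₂, permute the blocks uniformly. Map each block to its image by a uniformly random partial injection of maximum size, and extend the result to a permutation τ. There are at most 1/η blocks. Hence, if v ∼ v′ and u ≡ z, then τv = u and τv′ = z with probability at least η/(3ηn)². Thus Σ₂ ≤ 18ηn²DN.

Since n ≥ 12, the right side of (2.4) is at most 150ηDN. The matrix A^φ vanishes between different blocks, so Lemma 2.2(i) completes the proof. □

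The next algorithm turns a large norm into a good solution. For a set T, let T(θ) contain each element of T independently with probability θ.

**[Completion]**

*input:* a centered instance and a bijection φ;

*output:* a bijection ψ.

1. Compute bijections φ⁺ and φ⁻ that maximize and minimize L, by linear assignment.
2. Compute T with |B^φ(T)| ≥ c₀‖B^φ‖.
3. For each θ ∈ {0, 1/4, 1/2, 3/4, 1}, sample φ⁺_{U(θ)}, φ⁻_{U(θ)} and φ_{T(θ)}.
4. Return the best of φ⁺ and these fifteen bijections.

**Proposition 2.4.** *Under the assumptions of Lemma 2.3, and for an absolute constant c₁ > 0,*

$$f(\psi)\ge OPT-N\qquad\text{and}\qquad \mathbb E f(\psi)-WOR\ge c_1\big(\|A^\varphi\|-150\eta DN\big).$$

*Proof.* The first inequality already holds for φ⁺, because |Q| ≤ N/2.

Put Γ = 𝔼f(ψ) − WOR. For a bijection χ, a set S and F ∈ {Q, L + Q}, define

$$G_F(S)=\omega(S)\,\mathbb E F(\chi_S),\qquad \omega(S)=\frac{(n-|S|)(n-|S|-1)}{n^2}\in[0,1].$$

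By (2.2) and (2.3), G_F is a polynomial of degree at most four in the indicator variables of S. Moreover,

G_F(∅) = 0, G_Q({u}) = 0, G_{L+Q}({u}) = ((n−2)/n) b_u(χu).

Writing G_F in multilinear form, we see that P_F(θ) = 𝔼G_F(S(θ)) is a polynomial of degree at most four in θ. Two of its coefficients are needed.

- If S = U, the coefficient of θ in P_{L+Q} is ((n−2)/n) L(χ).
- The coefficient of θ² in P_Q is ((n−2)(n−3)/n²) B^χ(S).

For each triple (χ, S, θ) used in Step 3, we have

$$P_{L+Q}(\theta)=\mathbb E\big[\omega(S(\theta))\,(f(\chi_{S(\theta)})-WOR)\big]-\mathbb E[\omega(S(\theta))]\,(\bar f-WOR).$$

Both terms lie in [0, Γ]. For the second one, note that θ = 0 gives a uniform bijection, whose mean value is f̄. Thus |P_{L+Q}(θ)| ≤ Γ.

By interpolation, every coefficient of a polynomial of degree at most four is bounded by an absolute constant C times the largest absolute value of the polynomial at our five points. Taking χ = φ⁺ and χ = φ⁻ gives max|L| ≤ 2CΓ. For χ = φ and S = T, it follows that |P_Q| ≤ (1 + 2C)Γ at the five points. Hence |B^φ(T)| ≤ 2C(1 + 2C)Γ. The choice of T and Lemma 2.3 give the result. □

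## 3. Algorithms for patterns of bounded width

It remains to find a bijection φ for which ‖A^φ‖ is large.

**Definition 3.1.** A *(β, h)-forest* of a graph is a rooted forest with at most h nodes on each downward path. Its nodes hold disjoint *bags* of at most β vertices, which together cover the graph. The ends of each edge lie in the same bag, or in the bags of two nodes one of which is an ancestor of the other.

Let H′ be a subgraph of H with a given (β, h)-forest. Let A^φ[H′] be obtained from A^φ by keeping only the entries on edges of H′, and let N(H′) = max_φ ‖A^φ[H′]‖.

### 3.1. The algorithm

Add a common root o with an empty bag. The *path* of a node α consists of α and its ancestors other than o. A *label* of a vertex is a triple (x, s, t) ∈ V × {−1, 1}², and x is its *location*. A *labelling* of a path gives labels with distinct locations to all vertices in its bags.

Our linear program has, for each node α, a probability distribution μ_α on the labellings of its path. The restriction of μ_α to the path of the parent of α must be the distribution of that parent. In addition, for every node α (including o), every labelling σ of its path and every x ∈ V, we require

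$$\sum_{\gamma\text{ strictly below }\alpha}\mu_\gamma[\,\sigma\text{ occurs and the bag of }\gamma\text{ uses }x\,]\le\mu_\alpha[\sigma]. \tag{3.1}$$

We maximize

$$\Lambda=\sum_{uv\in E(H')}\mathbb E\,\big[c_{uv}(x_u,x_v)(s_ut_v+s_vt_u)\big].$$

Each expectation is taken under the distribution of the lower of the two nodes concerned. The program has size n^{O(βh)}. A bijection together with two sign vectors gives a feasible solution, so the optimum satisfies Λ ≥ N(H′).

If we sampled directly from μ, a vertex could meet a competitor for its location below each of its h ancestors. We therefore split the nodes into about √h classes and sample the classes independently. A node then has about √h ancestors in its class, and each competitor belongs to that class with probability about 1/√h.

**[UrnRounding]**

*input:* a centered instance and a (β, h)-forest of H′;

*output:* a bijection φ.

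1. Solve the linear program. Put ℓ = ⌈√h⌉ + 1, and take an urn with ℓ balls of each of 17ℓ colors.
2. From the top down, each node other than o draws its color from the urn minus the balls drawn by its proper ancestors.
3. From the top down, each node α other than o draws the labels of its bag from μ_α, conditioned on the labels of its proper ancestors *of the same color*.
4. Each color is made *active* independently with probability 1/16.
5. Order the nodes in preorder. A vertex is *rejected* if its location is used in an earlier node of active color. It is *accepted* if its own color is active and it is not rejected.
6. Send the accepted vertices to their locations, and extend this injection arbitrarily to a bijection φ.

**Theorem 3.2.** *The algorithm* [UrnRounding] *satisfies*

$$\mathbb E\,\|A^\varphi[H']\|\ge \frac{N(H')}{7000\sqrt h}.$$

*Proof.* Given all the colors, the labels of different color classes are independent. By the chain rule, the labels of the nodes of one color on the path of α follow the corresponding marginal of μ_α.

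At least 16ℓ² balls remain at each draw. So a node receives a given color with probability at most 1/(16ℓ), whatever the colors of its proper ancestors. Two distinct nodes of a path have the same color with probability exactly

$$q=\frac{\ell-1}{17\ell^2-1}\ge\frac1{34\ell}\ge\frac1{102\sqrt h}.$$

*A matrix of states.* The *state* of a node consists of the colors on its path and the labels of those nodes of its path that have its color. We define a symmetric matrix M indexed by the pairs (u, p), where p is a state of positive probability of the node holding u.

Let uv be an edge of H′, with the node of u at or above the node of v. Let p be a state of the node of v in which the two nodes have the same color. Then p determines a state p′ of the node of u, and the locations x_u and x_v. Put

$$M_{(u,p'),(v,p)}=M_{(v,p),(u,p')}=\tfrac1{16}\Pr[p]\,c_{uv}(x_u,x_v).$$

All other entries are zero.

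Write Λ = Λ₀ + Λ₁, where Λ₀ comes from the edges inside bags. Evaluate the bilinear form of M at the signs s and t read from the labels. The result is (Λ₀ + qΛ₁)/16, and the entries inside nodes contribute Λ₀/16. Since

qΛ = (Λ₀ + qΛ₁) − (1 − q)Λ₀,

Lemma 2.2(i) yields

$$\|M\|\ge q\Lambda/32. \tag{3.2}$$

*A random set of indices.* Drive the algorithm by independent random seeds: one for the color of each node, one for its labels, and one for the activity of each color.

Let p be a state of α in which α has color a. The *run forced by p* uses the same seeds, except that it imposes the colors and labels listed in p and makes a active. The event "α has state p and a is active" depends only on the seeds that this run ignores. On that event, the forced run coincides with the true run. So the forced run has the law of the true run conditioned on that event.

Let X be the set of indices (u, p) such that u is rejected in the run forced by p.

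We claim that Pr[(u, p) ∈ X] ≤ 1/8. Let α be the node of u, let a be its color, and let x be the location of u.

First consider nodes of colors other than a. Their labels follow the marginals of μ, and each of these colors is active with probability 1/16. By (3.1) at o, they reject u with probability at most 1/16.

The proper ancestors of α of color a do not use x, since locations in a labelling are distinct. Now let γ precede α and lie outside its path. Let κ be the lowest common ancestor of α and γ that has color a, or o if there is none. The node γ has color a with probability at most 1/(16ℓ). When it does, its labels follow μ_γ conditioned on the imposed labels on the path of κ, again by the chain rule.

Sum (3.1) at κ over all labellings that extend those imposed labels. This shows that the conditional probabilities of using x add up to at most 1 over all nodes strictly below κ. Since γ is not below α, we have κ ≠ α. As a path has at most ℓ nodes of color a, there are at most ℓ possible nodes κ. So the nodes of color a reject u with probability at most ℓ/(16ℓ) = 1/16. This proves the claim.

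*The norm of the output.* Consider an entry of M with indices (u, p′) and (v, p) as above. The runs forced by p′ and by p agree up to the node of u in preorder, so u is rejected in both or in neither. Hence, given p and given that its color is active, u and v are both accepted with probability Pr[(u, p′), (v, p) ∉ X].

By Lemma 2.2(iii), there are signs S_i and T_j such that

$$\sum_{i,j}M_{ij}S_iT_j\Pr[i,j\notin X]\ge\|M\|/2. \tag{3.3}$$

Take independent random signs ξ_a for the colors. If u is accepted, with state p and color a, put y_u = ξ_a S_{(u,p)} and z_u = ξ_a T_{(u,p)}. Otherwise put y_u = z_u = 0. Edges between different colors contribute zero in expectation, so

$$\mathbb E\sum_{u,v}A^\varphi[H']_{uv}\,y_uz_v$$

is exactly the left side of (3.3). With (3.2), we obtain 𝔼‖A^φ[H′]‖ ≥ qΛ/64, which proves the theorem. □

### 3.2. Pathwidth and treewidth

**Lemma 3.3.** *For every fixed h there is a constant β(h) with the following property. Given an interval graph G with clique number at most h, one can sample in polynomial time a set X and a (β(h), h)-forest of G − X, such that each vertex lies in X with probability at most 1/8.*

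*Proof.* A path in a graph with a (β, h)-forest has fewer than (β + 1)^h vertices. This follows by induction, since deleting a root bag leaves at most β + 1 subpaths.

We prove the lemma by induction on h. The case h = 0 is trivial, and we may suppose that G is connected. Let P = (p₁, p₂, …) be a shortest path from an interval containing the leftmost point to an interval containing the rightmost point. Its intervals cover the union of all the intervals, so G − P has clique number at most h − 1. By induction, sample X′ and a forest of G − P − X′.

Put R = (β(h−1) + 1)^{h−1}. If a component of G − P − X′ is adjacent to p_i and p_j, then |i − j| ≤ R, because P is a shortest path.

Cut P into consecutive runs of R vertices, the last possibly shorter. Add every eighth run to X′, with a uniformly random offset, and call the result X. The rest of P consists of pairwise nonadjacent stretches of at most 7R vertices, and no component of G − P − X′ is adjacent to two of them. Make each stretch a root bag, and place below it the forests of the components adjacent to it. The other components keep their forests. □

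The following theorem contains Theorem 1.2.

**Theorem 3.4.** *There is an absolute constant c > 0 such that, for all fixed k, β ≥ 1, the quadratic assignment problem with pattern H has a randomized polynomial algorithm with differential ratio at least*

*(i) c/√k, if H is given with a partition into parts of at most β vertices, such that shrinking each part to a vertex gives a graph of pathwidth at most k;*

*(ii) c/k, if H has treewidth at most k.*

*Proof.* Let δ be 1/√k in case (i) and 1/k in case (ii). In both cases H has treewidth at most D = β(k + 1), and the hypothesis is inherited by induced subgraphs. Path and tree decompositions of fixed width can be computed in polynomial time [5].

We first show that, on a centered instance, we can sample φ with

$$\mathbb E\|A^\varphi\|\ge c_2\,\delta N, \tag{3.4}$$

where c₂ ∈ (0, 1] is absolute.

In case (i), the shrunken graph is contained in an interval graph with clique number at most k + 1. Apply Lemma 3.3 to this graph and expand the parts. We obtain an induced subgraph H′ = H − X with a forest of height at most k + 1 and bags of bounded size. Lemma 2.2(iii) and the convexity of the norm give 𝔼N(H′) ≥ N/2. Also ‖A^φ‖ ≥ ‖A^φ[H′]‖, since H′ is induced. Theorem 3.2 now gives (3.4).

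In case (ii), split the edges into k forests and then into 2k star forests. Let H′ be one of these, chosen uniformly. It has a (1, 2)-forest, and 𝔼N(H′) ≥ N/(2k) by the triangle inequality. Lemma 2.2(ii), applied to the columns of the leaves of H′, gives ‖A^φ‖ ≥ ‖A^φ[H′]‖/2. Again (3.4) follows.

Now put η = c₂δ/(300D). From a tree decomposition, compute a set S of O(D/η) vertices whose deletion leaves components of at most ηn/2 vertices. Instances of bounded size are solved by enumeration, so we may suppose that n − |S| ≥ max(12, n/2).

For each injection of S into V, form the residual instance on H − S. The edges between S and the other vertices become linear costs. Center this instance, sample φ as in (3.4), and run [Completion]. Return the best solution found.

Consider the injection that agrees with an optimal solution. Its residual instance has optimum OPT and a worst value WOR′ ≥ WOR. With N referring to this residual instance, Proposition 2.4 gives

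$$\mathbb E f(\psi)-WOR\ \ge\ \tfrac12c_1c_2\,\delta N\ \ge\ \tfrac12c_1c_2\,\delta\,\big(OPT-\mathbb Ef(\psi)\big).$$

The differential ratio is therefore at least cδ for an absolute constant c > 0. □

*Proof of Theorem 1.2.* Apply Theorem 3.4 with β = 1 to every pattern, and keep the best solution. One pattern attains the optimum, and its worst copy is no worse than the worst solution of π. □

**Corollary 3.5.** *Under the assumptions of Theorem 1.2, the same bounds hold for the standard ratio of Max π.*

The ratio in Theorem 3.4(i) does not depend on β. For example, all fixed powers of a Hamiltonian cycle admit the same constant ratio.

## 4. The negative results

We start from the following form of the theorem of Feige [8], given by Feige et al. [9]. Fix ε > 0 and C > 0. The input is a family of subsets of a finite set, each of relative size 1/m. It is NP-hard to distinguish these two cases:

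- m of the subsets form a partition;
- for every x ≤ Cm, any x of the subsets cover a fraction at most 1 − (1 − 1/m)^x + ε.

Instances with bounded m can be solved by enumeration. After taking C large and changing ε, we may therefore replace the second case by

$$\text{for every }x,\text{ any }x\text{ of the subsets cover a fraction at most }1-e^{-x/m}+\varepsilon. \tag{4.1}$$

We call the first case *positive* and (4.1) *negative*.

### 4.1. The construction

Fix h ≥ 1 and put ε = 1/h². Start with an instance (Ω₀, 𝒮₀, m₀), and let K = |𝒮₀|/m₀. We may suppose that K ≥ 1.

We first make the sets almost disjoint. Let R be a power of two, of polynomial size, with R ≥ max(|𝒮₀|, 2h³K^h). We may also require R to exceed any given constant. Give the sets S ∈ 𝒮₀ distinct elements e_S of the field 𝔽_R. On Ω = Ω₀ × 𝔽_R², let 𝒮 consist of the sets

$$\{(\omega,a,b):\ \omega\in S,\ ae_S+b=j\},\qquad S\in\mathcal S_0,\ j\in\mathbb F_R.$$

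Put m = Rm₀. There are Km sets, each of measure 1/m, and two distinct ones meet in measure at most 1/(Rm).

A partition of Ω₀ gives a partition of Ω into m sets. Property (4.1) is also preserved. Indeed, for uniformly random (a, b), a family of x new sets restricts to a family of x/R old sets on average, and the bound in (4.1) is concave.

A *word* is a sequence w = (S₁, …, S_i) of sets of 𝒮 with i ≤ h. Its *box* is

[w] = S₁ × … × S_i × Ω^{h−i},

which has measure ν(w) = m^{−i}.

*The weighted graph* has one vertex for each nonempty word and m vertices for each point of Ω^h. So there are P = m|Ω|^h point vertices, and at most h(Km)^h ≤ P/h word vertices. An edge has weight 1 if it joins a word to a point of its box, and weight 0 otherwise.

*The full pattern* is built on a complete m-ary forest with m roots and h levels of *nodes*. Level i has m^i nodes. Each node of level h has P/m^h further children, called *leaves*; this number is a multiple of m. The edges of the pattern join each leaf to its h ancestors.

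We add isolated vertices to the pattern, and vertices with only zero-weight edges to the weighted graph, until both have n = 4P² + m vertices. The number n determines P and m, and hence the pattern.

In the positive case, send the nodes to the words over the partition in the natural way. Send the leaves below each node of level h to the point vertices of its box. All edges of the pattern then have weight 1.

From now on, assume (4.1) and fix an arbitrary bijection. Call a word *marked* if it is placed on a node whose level equals its length, and call that node marked too. The marked words have total measure at most h. The *rank* of a marked word is the number of its marked prefixes, itself included.

**Lemma 4.1.** *For j ≥ 1, the union of the boxes of the marked words of rank j has measure at most 3h/j² + hε.*

*Proof.* Call these words *targets*. Put z(w) = 1 for a target. For every other word, put

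$$z(w)=1-\exp\Big(-\frac1m\sum_{S\in\mathcal S}z(wS)\Big), \tag{4.2}$$

where the sum is empty if w has length h.

Let 𝒜 be a set of words of length i. For random ω_{i+1}, …, ω_h, say that 𝒜 *succeeds* if there is a target wS_{i+1}…S_t with w ∈ 𝒜, t ≥ i, and ω_{i+1} ∈ S_{i+1}, …, ω_t ∈ S_t. We prove by downward induction on i that

$$\Pr[\mathcal A\text{ succeeds}]\le1-\prod_{w\in\mathcal A}(1-z(w))+(h-i)\varepsilon. \tag{4.3}$$

This is clear if 𝒜 contains a target or if i = h. Otherwise, put y_S = 1 − Π_{w∈𝒜}(1 − z(wS)). Given ω_{i+1}, the induction hypothesis bounds the probability of success by

$$1-\prod_{S\ni\omega_{i+1}}(1-y_S)+(h-i-1)\varepsilon.$$

The mean of 1 − Π_{S∋ω}(1 − y_S) over ω ∈ Ω is the expected fraction covered by a random family containing each S independently with probability y_S. By (4.1) and concavity, it is at most 1 − exp(−Σ_S y_S/m) + ε. Since y_S ≤ Σ_{w∈𝒜} z(wS), inequality (4.3) follows.

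In particular, the measure in the lemma is at most z(∅) + hε. We now bound z(∅), which we may suppose positive.

For 1 ≤ i ≤ j, let a_i and f_i be the sums of ν(w) and of ν(w)z(w), respectively, over the marked words of rank i. If w is not a target, (4.2) gives

$$\sum_S\nu(wS)z(wS)\ \ge\ \nu(w)\Big(z(w)+\frac{z(w)^2}{2}\Big).$$

Start at the empty word, or at a marked word of rank i < j, and iterate this inequality until the next marked words are reached. Unmarked words of length h contribute zero. With the Cauchy–Schwarz inequality, we obtain

$$f_1\ge z(\emptyset),\qquad f_{i+1}\ge f_i+\frac{f_i^2}{2a_i}.$$

Since 0 < f_i ≤ a_i, we get 1/f_i − 1/f_{i+1} ≥ 1/(3a_i). Also f_j = a_j and Σ a_i ≤ h. Therefore

$$\frac1{z(\emptyset)}\ge\sum_{i=1}^j\frac1{3a_i}\ge\frac{j^2}{3h}.\qquad\square$$

For a marked node v, let C(v) be the set of marked nodes at or above v whose words are prefixes of the word of v. If u ∈ C(v), then C(u) is exactly the part of C(v) at or above u.

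**Lemma 4.2.** *Each leaf λ can be given a set Y(λ), either empty or equal to C(v) for a marked ancestor v of λ, such that:*

*(i) at most 3P edges of weight 1 in the full pattern join a leaf λ to a node outside Y(λ);*

*(ii) for a uniformly random leaf, 𝔼|Y(λ)| ≤ 2√(3h) + 1.*

*Proof.* We discard three groups of edges of weight 1.

First, the leaves that carry words account for at most h·P/h = P edges.

Second, consider a word of length j on a node of level i ≠ j. If j > i, the node has at most Pm^{−i−1} edges of weight 1, and there are m^i nodes of level i. If j < i, the node has at most Pm^{−j−1} edges, and there are (Km)^j words of length j. The total is at most (h + hK^h)P/m ≤ P.

Third, call a point *exceptional* if it lies in the boxes of two marked nodes u and v, with u above v and u ∉ C(v). The words of u and v then differ in some coordinate. So their boxes meet in at most a fraction 1/R of the box of v. The exceptional points thus have measure at most h²/R, and the leaves carrying them account for at most h³P/R ≤ P edges.

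If λ carries a non-exceptional point ω, let Y(λ) be the set of its marked ancestors whose boxes contain ω. If this set is nonempty, it equals C(v) for its lowest member v. For all other leaves, let Y(λ) be empty. This gives (i).

Finally, |Y(λ)| ≥ j implies that ω lies in the box of a marked word of rank j. There are P leaves and P point vertices, and distinct leaves carry distinct vertices. By Lemma 4.1,

$$\mathbb E|Y(\lambda)|\le\sum_{j=1}^h\min\Big(1,\frac{3h}{j^2}\Big)+h^2\varepsilon\le2\sqrt{3h}+1.\qquad\square$$

*Proof of Theorem 1.3(i).* Take h = k and the full pattern. List the leaves from left to right, and give each a bag consisting of itself and its ancestors. This is a path decomposition of width k.

The pattern has g(n) = kP edges, and all can have weight 1 in the positive case. In the negative case, Lemma 4.2 bounds every value by

(2√(3k) + 4)P < 8√k·P.

For values of n that do not arise from admissible parameters, take the edgeless pattern. Feasibility can be tested in polynomial time, since this is true of isomorphism for bounded treewidth [4]. So we have defined a pattern problem. □

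### 4.2. Patterns of bounded treewidth

We now use about k² levels, up to logarithmic factors, but join each leaf to only a sample of its ancestors. The sample is chosen along the path to the leaf with little memory, which keeps the treewidth small.

*Proof of Theorem 1.3(ii).* Let r ≥ 1 be the largest integer with 2^r(r + 1) ≤ k. Put s = 2^r and h = s². Use the construction of Section 4.1 with R ≥ 2^{sr}, so that 2^{sr} divides m.

For 0 ≤ j ≤ r, divide the h levels into consecutive *blocks of order j*, each of length s2^j. For a leaf λ and a block I, we define a set Z_I of s ancestors of λ.

- If I has order 0, then Z_I consists of all ancestors of λ with levels in I.
- If I has order j ≥ 1 and halves I′ and I″, list the 2s nodes of W_I = Z_{I′} ∪ Z_{I″} by level and pair them consecutively. Then Z_I keeps one node of each pair, as specified by s bits.

The bits come from the path to λ. If I ends at level t, take the next vertex on this path, which is λ itself when t = h. Write its index among its siblings, modulo 2^{sr}, as r groups of s bits. The block I uses the j-th group.

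Let Z(λ) be the set defined by the single block of order r. The new pattern joins λ only to Z(λ). It has g(n) = sP edges, and all can have weight 1 in the positive case.

*The treewidth.* Let v be a node. The levels before its block of order 0 split into at most r maximal blocks I. Their sets Z_I are determined by the path to v. Give v a bag consisting of these sets and of the nodes at or above v in its own block of order 0. Give each leaf the bag of its parent together with itself.

Each bag is contained in the bag of the parent together with the new vertex. The bag of λ contains Z(λ). So we have a tree decomposition of width at most s(r + 1) ≤ k.

*The negative case.* Let λ be a uniformly random leaf, and let Y = Y(λ) be given by Lemma 4.2. Fix a block I of order j ≥ 1. Condition on the path down to the last level of I and on the bits used by the proper sub-blocks of I. Then W_I is fixed, while the s bits of I remain independent and uniform.

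If Y ∩ W_I is nonempty, it equals C(u) ∩ W_I, where u is its lowest member. So Y ∩ W_I belongs to a family ℱ of at most 2s + 1 sets, and this family is fixed by the conditioning.

Put γ = 1/r. For F ∈ ℱ, the variable |F ∩ Z_I| is a sum of independent 0–1 variables, with mean |F|/2. Hence

$$\mathbb E\,e^{\gamma|F\cap Z_I|}\le e^{(e^\gamma-1)|F|/2}\le e^{\gamma(1+\gamma)|F|/2}.$$

Summing over ℱ and applying Jensen's inequality gives

$$\mathbb E\max_{F\in\mathcal F}\Big(|F\cap Z_I|-\frac{1+\gamma}2|F|\Big)\le r\ln(2s+1).$$

Removing the conditioning, we obtain

$$\mathbb E|Y\cap Z_I|\le\frac{1+\gamma}{2}\Big(\mathbb E|Y\cap Z_{I'}|+\mathbb E|Y\cap Z_{I''}|\Big)+r\ln(2s+1).$$

Let y_j be the average of 𝔼|Y ∩ Z_I| over the blocks of order j. Lemma 4.2(ii) gives y₀ = (s/h)𝔼|Y| ≤ 5. Since ln(2s + 1) ≤ r + 1, we have

y_j ≤ (1 + 1/r)y_{j−1} + r(r + 1).

Thus y_r ≤ e(5 + r²(r + 1)). By Lemma 4.2(i), every copy of the pattern has weight at most

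(3 + y_r)P < 25r³P.

By the choice of r, we have k < 2s(r + 2) ≤ 6rs. The maximum is therefore less than

(25r³/s)·g(n) ≤ (150(log₂k)⁴/k)·g(n).

As before, the pattern depends only on n, and we obtain a pattern problem. □

**Corollary 4.3.** *Let π and ρ be as in Theorem 1.3. Unless NP ⊆ BPP, no randomized polynomial algorithm guarantees a constant standard ratio larger than ρ for Max π. The same holds for the differential ratio of Max π and of Min π, even with weights 1 and 2, and hence on metric instances.*

*Proof.* Such an algorithm for Max π, repeated a constant number of times, would distinguish the two cases. The differential ratio is at most the standard ratio. Since all solutions have the same size, the differential ratio is preserved when the weights d are replaced by 1 + d, or by 2 − d with the goal reversed [17]. □

## 5. Conclusion

Assume that NP ⊄ BPP. For pattern problems of fixed pathwidth k, the best ratio that randomized polynomial algorithms can guarantee for all of them is Θ(1/√k). For treewidth k, it lies between Ω(1/k) and O(log⁴k/k). These statements hold both for the differential ratio and for the standard ratio of the maximization version.

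Several questions remain open. We have not closed the logarithmic gap for treewidth. Our algorithms are randomized, and we made no attempt to optimize their constants. It would also be interesting to determine the ratio, up to an absolute constant, for every minor-closed class of patterns.

## References

[1] P.K. Agarwal, G. Cormode, Z. Huang, J.M. Phillips, Z. Wei and K. Yi, Mergeable summaries. *ACM Trans. Database Syst.* **38** (2013).

[2] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* **35** (2006) 787–803.

[3] E.M. Arkin, R. Hassin, S. Rubinstein and M. Sviridenko, Approximations for maximum transportation with permutable supply vector and other capacitated star packing problems. *Algorithmica* **39** (2004) 175–187.

[4] H.L. Bodlaender, Polynomial algorithms for graph isomorphism and chromatic index on partial k-trees. *J. Algorithms* **11** (1990) 631–643.

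[5] H.L. Bodlaender and T. Kloks, Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *J. Algorithms* **21** (1996) 358–402.

[6] V. Braverman, A. Hassidim, Y. Matias, M. Schain, S. Silwal and S. Zhou, Adversarial robustness of streaming algorithms through importance sampling, in *Proc. NeurIPS* (2021).

[7] M. Demange and V.Th. Paschos, On an approximation measure founded on the links between optimization and polynomial approximation theory. *Theoret. Comput. Sci.* **158** (1996) 117–141.

[8] U. Feige, A threshold of ln n for approximating set cover. *J. ACM* **45** (1998) 634–652.

[9] U. Feige, L. Lovász and P. Tetali, Approximating min sum set cover. *Algorithmica* **40** (2004) 219–234.

[10] N. Garg, G. Konjevod and R. Ravi, A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* **37** (2000) 66–84.

[11] E. Halperin and R. Krauthgamer, Polylogarithmic inapproximability, in *Proc. STOC* (2003) 585–594.

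[12] R. Hassin and S. Khuller, z-Approximations. *J. Algorithms* **41** (2001) 429–442.

[13] D.G. Kirkpatrick and P. Hell, On the complexity of general graph factor problems. *SIAM J. Comput.* **12** (1983) 601–609.

[14] R. Lyons, Random walks, capacity and percolation on trees. *Ann. Probab.* **20** (1992) 2043–2088.

[15] K. Makarychev, R. Manokaran and M. Sviridenko, Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm. *ACM Trans. Algorithms* **10** (2014); arXiv:1403.7721.

[16] P. Manurangsi, A. Rubinstein and T. Schramm, The Strongish Planted Clique Hypothesis and its consequences, in *Proc. ITCS* (2021); arXiv:2011.05555.

[17] J. Monnot, Differential approximation of NP-hard problems with equal size feasible solutions. *RAIRO Oper. Res.* **36** (2002) 279–297.

[18] J.I. Munro and M.S. Paterson, Selection and sorting with limited storage. *Theoret. Comput. Sci.* **12** (1980) 315–323.

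[19] V. Nagarajan and M. Sviridenko, On the maximum quadratic assignment problem. *Math. Oper. Res.* **34** (2009) 859–868.

[20] C.H. Papadimitriou and M. Yannakakis, The complexity of restricted spanning tree problems. *J. ACM* **29** (1982) 285–309.

[21] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* **3** (1990) 411–430.

[22] E. Zemel, Measuring the quality of approximate solutions to zero-one programming problems. *Math. Oper. Res.* **6** (1981) 319–332.
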